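# Outside Three Known Cases, the Maximum Acceptance in Unambiguous Discrimination of Two Generic Half-Rank States Has No Spectral Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test between two quantum states can lower its error by sometimes declining to decide. The probability that it does decide is its acceptance. A general formula for the maximum acceptance of two mixed states at zero error has been sought for over twenty years. The problem reduces to two states of rank $r$ in dimension $d=2r$ with supports in general position. Formulas are known when only the first state is detected, when only the second is detected, and when the fidelity bound is attained. We prove that, for every $r\ge2$ and almost every pair outside these three cases, the maximum acceptance cannot be obtained by finitely many arithmetic operations, radicals and diagonalizations of matrices of size at most $d$. For large $d$ there is an open set of pairs, for almost all of which matrices of size $2^{\Theta(d^2)}$ are necessary and sufficient. In even dimension $d\ge4$, the obstruction carries over to the unsolved case of postselected discrimination, and to the error–acceptance trade-off almost everywhere on an open set of full-rank pairs and error levels.

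*Index Terms*: quantum state discrimination, postselection, acceptance, closed form, Galois group.

## I. Introduction

When a test between two quantum states must always decide, its minimum error is given by the Helstrom–Holevo formula. One diagonalizes a single matrix and adds the positive eigenvalues. A test that is also allowed to reject can have a smaller error among its decisions. The natural counterpart of the formula would give the largest probability of deciding, or *acceptance*, at each error level.

The most studied level is zero, which is unambiguous state discrimination (USD). For mixed states, USD is a semidefinite program, and the search for its analytic solution goes back to [3]. Table I summarizes that search. The trade-off at nonzero error was formulated in [9], and its many-copy exponents were studied in [10].

| Reference | Setting | Result |
|---|---|---|
| [1], [2] | Two pure states | Closed form |
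| [3] | Two mixed states | Bounds and special cases |
| [4] | Two mixed states | Reduction to rank $r$ in dimension $2r$ |
| [5], [6] | Two mixed states | Conditions for attaining the fidelity bound |
| [7] | States diagonal in their Jordan bases | Closed form |
| [8] | Two mixed states | Uniqueness, classification by ranks, polynomial equations for $d=4$ |
| This work | Rank $r\ge2$ in dimension $2r$ | No closed form for almost every pair outside three cases |

*Table I: Work on optimal USD of two states.*

The same question arises for states with equal supports. The minimum postselected error was found in [11]. Gupta and Gupta [12] described all measurements attaining it and maximized their acceptance. They obtained closed forms in two cases, left the third as an optimization problem, and asked for the full trade-off. We show that these gaps cannot in general be filled by a formula of the kind used in the solved cases.

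*Contributions:* A closed form *of order $D$* may use arithmetic, radicals, and roots of polynomials of degree at most $D$. It may be nested to any depth and may depend on the instance.

1. **A dichotomy in every rank.** For rank $r\ge2$ in dimension $d=2r$, almost no pair outside the three known cases has a closed form of order $d$ (Theorem 2).
2. **The size of the obstruction.** For almost every pair in an open set, the least order of a closed form is $2^{\Theta(d^2)}$ (Theorem 2). Up to the constant in the exponent, this is what solving the optimality equations by brute force requires.
3. **Postselected discrimination.** In even dimension $d\ge4$, the lower bounds also hold for instances of the case left open in [12] (Theorem 3). They hold for the trade-off almost everywhere on an open set of full-rank instances (Theorem 4).

The closest earlier work is that of Kleinmann, Kampermann and Bruß [8], whose classification by ranks we use. To our knowledge, no impossibility theorem for closed forms was known for this problem.

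Galois obstructions in optimization go back to Bajaj [14], and computation with roots of bounded degree was studied in [15]. The algebraic degree of a generic semidefinite program is known [16]. That does not settle our question, since USD is highly structured and a large degree does not prevent a closed form. The fidelity, for instance, has exponential degree. Our monodromy arguments follow the method of Harris [17].

*Notation:* $\Pi_\rho$ is the projector onto the support of $\rho$, and $X^*$ is the adjoint of $X$. $S_N$ is the symmetric group. We fix a countable algebraically closed field of constants $K_0\subset\mathbb C$, closed under conjugation, such as the algebraic numbers. For a tuple $\theta$ of matrices, $K_0(\theta)$ is the field generated by their entries. The tuple is *generic* if its entries are algebraically independent over $K_0$. Almost every tuple of Hermitian matrices is generic.

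*Organization:* Section II gives the model. Section III treats USD, and Section IV treats states with equal supports. Section V concludes. The supporting algebraic results are proved in the appendices.

## II. System Model

We absorb the prior probabilities into the states, so $\rho,\sigma\ge0$ are operators on $\mathbb C^d$ whose traces are the priors. A measurement is $\{\Lambda_\rho,\Lambda_\sigma,I-\Lambda_\rho-\Lambda_\sigma\}$, and its last outcome rejects.

**Definition 1 (Maximum acceptance).** For $e\ge0$, let $\mathcal A_e(\rho,\sigma)$ be the maximum of $\operatorname{Tr}(\Lambda_\rho+\Lambda_\sigma)(\rho+\sigma)$ over all measurements with
$$\operatorname{Tr}\Lambda_\sigma\rho+\operatorname{Tr}\Lambda_\rho\sigma\le e\operatorname{Tr}(\Lambda_\rho+\Lambda_\sigma)(\rho+\sigma).$$

Thus $\mathcal A_0$ is the optimal success probability of USD.

**Definition 2 (Standard pair).** A pair is *standard* if both states have rank $r$, the dimension is $d=2r$, and the support of each state meets the support and the kernel of the other only in zero.

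Every two-state USD problem reduces to a standard pair [4].

**Definition 3 (Closed form).** For a field $K\supseteq K_0$, let $K^{[D]}$ be the smallest extension of $K$ that is closed under radicals and under roots of polynomials of degree at most $D$. A quantity has a *closed form of order $D$* at the input $\theta$ if its value lies in $K_0(\theta)^{[D]}$.

This covers every expression built from inverses, rational powers, spectral projectors, trace norms, fidelities and geometric means of matrices of size at most $D$. It also allows arbitrary case distinctions.

We do not impose $\operatorname{Tr}(\rho+\sigma)=1$. A closed form for a normalized pair gives one for all its multiples. Our negative results therefore also hold for almost every normalized pair.

## III. Case: States with Different Supports

### A. The optimal measurement and its type

The following theorem puts known facts [3], [5], [6], [8] into convenient coordinates.

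**Theorem 1.** Each standard pair corresponds to a triple $(A,B,L)$ of positive definite $r\times r$ matrices, and every such triple occurs. We have
$$\mathcal A_0(\rho,\sigma)=\operatorname{Tr}(\rho+\sigma)-\operatorname{Tr}AL-\min_{0\le J\le I}\Phi(J),\qquad \Phi(J)=\operatorname{Tr}AJ+\operatorname{Tr}B(L+J)^{-1}.\tag{1}$$
The minimizer is unique. Define the *type* $(a,b,c)$ by the numbers of its eigenvalues that equal $0$, equal $1$, and lie in $(0,1)$. Every type with $a+b+c=r$ occurs on a nonempty open set of pairs.

*Proof.* Choose a basis matrix $V_\rho$ of the support of $\rho$ with $V_\rho^*(I-\Pi_\sigma)V_\rho=I$. Let $V_\sigma$ be the basis matrix of the support of $\sigma$ with $V_\rho^*V_\sigma=I$. Put $L=(V_\sigma^*V_\sigma)^{-1}$ and $V=(V_\rho,V_\sigma)$. Then, for some $A,B>0$,
$$\rho=V_\rho AV_\rho^*,\qquad \sigma=V_\sigma BV_\sigma^*,\qquad V^*V=\begin{pmatrix}L+I&I\\ I&L^{-1}\end{pmatrix}.$$

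Conversely, given a triple, take $V=wV_0$, where $V_0$ is the Cholesky factor of this Gram matrix and $w$ is unitary. The resulting map
$$(A,B,L,w)\mapsto(\rho,\sigma)\tag{2}$$
is a fibre bundle over the standard pairs. Its fibre $U(r)$ is the choice of $V_\rho$.

Zero error means $V^*\Lambda_\rho V=E_1\oplus0$ and $V^*\Lambda_\sigma V=0\oplus E_2$ with $E_1,E_2\ge0$. Put $X=L+I-E_1$ and $X'=L^{-1}-E_2$. The reject operator is positive semidefinite exactly when $X>0$ and $X'\ge X^{-1}$. The rejection probability is $\operatorname{Tr}AX+\operatorname{Tr}BX'$. Hence the optimum has $X'=X^{-1}$ with $L\le X\le L+I$. Setting $J=X-L$ gives (1). Strict convexity gives uniqueness.

To realize a type, choose $J$ of that type and $B,L>0$. Choose $M,N\ge0$ with supports $\ker J$ and $\ker(I-J)$, and put
$$A=(L+J)^{-1}B(L+J)^{-1}+M-N.\tag{3}$$
This is positive definite for small $N$. The gradient of $\Phi$ at $J$ is $M-N$, so $J$ is optimal. The map $(J,M,N,B,L)\mapsto(A,B,L)$ is continuous and injective between manifolds of dimension $3r^2$. Its image is therefore open. ∎

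The optimal operators $\Lambda_\rho$ and $\Lambda_\sigma$ have ranks $r-b$ and $r-a$. The three known cases are the types in Table II, where $X_0>0$ solves $X_0AX_0=B$. We call all other types *mixed*.

| Type | Condition | $\mathcal A_0$ |
|---|---|---|
| $(r,0,0)$ | $LAL\ge B$ | $\operatorname{Tr}\rho(I-\Pi_\sigma)$ |
| $(0,r,0)$ | $(L+I)A(L+I)\le B$ | $\operatorname{Tr}\sigma(I-\Pi_\rho)$ |
| $(0,0,r)$ | $L<X_0<L+I$ | $\operatorname{Tr}(\rho+\sigma)-2\lVert\sqrt\rho\sqrt\sigma\rVert_1$ |

*Table II: The three known cases.*

### B. The maximum acceptance for mixed types

**Theorem 2.** Let $r\ge2$ and $d=2r$. Let $(a,b,c)$ be a mixed type, and put $\mu=r-\max\{a,b,c\}$. For almost every standard pair of this type, $\mathcal A_0$ has no closed form of any order
$$D\le\max\bigl\{d,\ 2^{\lfloor\mu/60\rfloor^2/2}\bigr\}.\tag{4}$$
For almost every standard pair, $\mathcal A_0$ has a closed form of order $2^{d^2}$.

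The largest value of $\mu$ is $\lfloor d/3\rfloor$. For that value, the right side of (4) is
$$D_d=\max\bigl\{d,\ 2^{\lfloor d/180\rfloor^2/2}\bigr\}.$$

The idea of the proof is that a formula for the true optimum would also solve for all nondegenerate complex critical points, at all complex parameters. Positivity then no longer restricts us, and we can encode other systems of equations in the parameters.

A *family* is a rational function of $(x,\theta)$ over $K_0$, where $x$ lies in a smooth irreducible variety and $\theta\in\mathbb C^n$. It is *$D$-solvable* if, for every $\theta$, each nondegenerate critical point in $x$ has coordinates in $K_0(\theta)^{[D]}$.

Let $\mathcal J(a,b,c)$ consist of the complex matrices similar to $0_a\oplus I_b\oplus J'$, where neither $0$ nor $1$ is an eigenvalue of $J'$. This variety is smooth and irreducible. If $P_0,P_1$ are the spectral projectors of $J$ at $0$ and $1$, its tangent space at $J$ is
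$$\{\Delta:\ P_0\Delta P_0=P_1\Delta P_1=0\}.$$
Let $\mathsf F(a,b,c)$ be the family $\Phi$ of (1) on $\mathcal J(a,b,c)$, with arbitrary compl$r\times r$ matrices $A,B,L$ as parameters.

**Lemma 1.** Let $D\ge4$. Suppose that the pairs of type $(a,b,c)$ at which $\mathcal A_0$ has a closed form of order $D$ do not form a null set. Then $\mathsf F(a,b,c)$ is $D$-solvable.

*Proof.* In (2), write $w$ as the Cayley transform of a Hermitian matrix $h$, and put $\theta=(A,B,L)$. Since (2) is a fibre bundle, one of these pairs has a preimage with $(\theta,h)$ generic. Its entries lie in $K_0(\theta,h)^{[D]}$, and hence so does $v=\min\Phi$.

The minimizer $J$ is a local minimum on the Hermitian points of $\mathcal J(a,b,c)$. Hermitian tangent vectors span the complex tangent space, so $J$ is a critical point. By Lemma A.2(b), it is nondegenerate and algebraic over $K_0(\theta)$. By Lemma A.1(b), $v\in K_0(\theta)^{[D]}$.

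The derivations $\partial/\partial A_{ji}$ extend uniquely to algebraic extensions of $K_0(\theta)$, and they preserve $K_0(\theta,v)$. Criticality gives $\partial v/\partial A_{ji}=J_{ij}$. Thus $J$ has entries in $K_0(\theta)^{[D]}$. Lemma A.2(b) transfers this to all critical points at generic parameters, and Lemma A.2(a) finishes the proof. ∎

**Lemma 2.** Suppose that $\mathsf F(a,b,c)$ is $D$-solvable. Then so are:

(a) $\mathsf F(b,a,c)$;

(b) $\mathsf F(a',b',c')$, whenever $a'\le a$, $b'\le b$ and $c'\le c$;

(c) $\mathsf F(a+b,0,c)$;

(d) $\mathsf F(a-b,0,b)$, provided that $c=0$ and $a\ge b$.

*Proof.* See Appendix B. ∎

**Lemma 3.** Let $D\ge4$ and $m,k\ge1$.

(a) If $\mathsf F(m,0,1)$ is $D$-solvable, then $D\ge(m+1)(m+2)$.

(b) If $\mathsf F(m,1,0)$ is $D$-solvable, then $D\ge4m+1$.

(c) If $m\ge2$ and $\mathsf F(1,0,m)$ is $D$-solvable, then $D\ge3^m$.

(d) If $\mathsf F(20k,0,20k)$ is $D$-solvable, then $D>2^{k^2/2}$.

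*Proof.* Parts (a)–(c) are proved in Appendix D, and part (d) in Appendix E. ∎

*Proof of Theorem 2.* By Lemma 1, it suffices to contradict (4) when $D\ge4$ and $\mathsf F(a,b,c)$ is $D$-solvable. We apply Lemmas 2 and 3, first to show that $D>d$.

- If $c=0$, we may assume $a\ge b\ge1$. Passing to $\mathsf F(a,1,0)$ gives $D>4a\ge d$.
- If $1\le c\le m$, where $m=a+b$, passing to $\mathsf F(m,0,1)$ gives $D\ge(m+1)(m+2)>4m\ge d$.
- If $1\le a+b<c$, passing to $\mathsf F(1,0,c)$ gives $D\ge3^c>4c>d$.

Next suppose that $k=\lfloor\mu/60\rfloor\ge1$, and put $q=20k\le\mu/3$.

- If $c\ge q$, then $a+b\ge\mu\ge q$, and we can pass to $\mathsf F(q,0,q)$.
- If $c<q$, then $c$ is not the largest entry, since that would give $\mu\le2c$. Thus $\min\{a,b\}=\mu-c>2q$. We pass to $\mathsf F(2q,q,0)$ and then to $\mathsf F(q,0,q)$.

In both cases $D>2^{k^2/2}$.

For the upper bound, consider the following quadratic system in the $d^2$ entries of $J,R,M,N$:
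$$(L+J)R=I,\quad A-RBR=M-N,\quad MJ=JM=0,\quad N(I-J)=(I-J)N=0.$$
For a generic triple, Lemma A.2(b) shows that the optimum is nondegenerate and that $M,N$ have ranks $a,b$. Nearby solutions therefore have $J\in\mathcal J(a,b,c)$, so the optimal solution is isolated.

Isolation does not depend on the choice of $V_\rho$, and Gram–Schmidt provides a choice using only square roots. By Bézout's inequality, there are at most $2^{d^2}$ isolated solutions. This bounds the degree of the optimum over the field of the triple. ∎

**Example 1.** Let $r=2$, $A=L=I$ and $B=\operatorname{diag}(1/2,9/4)$. Then (3) holds with $J=\operatorname{diag}(0,1/2)$, $M=\operatorname{diag}(1/2,0)$ and $N=0$. All nearby pairs have type $(1,0,1)$. For almost all of them, the maximum acceptance cannot be written in radicals.

**Remark 1.** For a formula valid on an open set, exponentials and logarithms do not help either. This is Liouville's classical argument, applied to fields of meromorphic functions. Adjoining a transcendental function does not change a Galois group. If $y$ is algebraic and $dy$ or $dy/y$ has coefficients in the field, then taking a trace or a norm shows that $y$ is in the field or is a radical.

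## IV. Case: States with Equal Supports

Case $\mathcal C3$ of [12] is the case in which both decisions can attain the minimum postselected error. There, the maximum acceptance for each state is given only as an optimization problem.

**Theorem 3.** Let $(\rho,\sigma)$ be a standard pair with $r\ge2$. The full-rank pair $\rho'=2\rho+\sigma$, $\sigma'=\rho+2\sigma$ belongs to Case $\mathcal C3$. For almost every $(\rho,\sigma)$ such that $(2\rho,\sigma)$ has a given mixed type, the maximum acceptance for the state $\rho'$, over error-minimizing measurements, has no closed form of the orders in (4).

*Proof.* The postselected error for $(\rho',\sigma')$ equals
$$\frac13+\frac{\operatorname{Tr}\Lambda_\sigma\rho+\operatorname{Tr}\Lambda_\rho\sigma}{3\operatorname{Tr}(\Lambda_\rho+\Lambda_\sigma)(\rho+\sigma)}.$$
Its minimizers are exactly the USD measurements for $(\rho,\sigma)$ with nonzero acceptance. Either decision can attain the minimum. The maximum acceptance for $\rho'$ is therefore $\mathcal A_0(2\rho,\sigma)/\operatorname{Tr}\rho'$. Since $K_0(\rho',\sigma')=K_0(\rho,\sigma)$, Theorem 2 applies. ∎

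A relation of this kind between maximum confidence and USD appears in [13]. The pairs in Theorem 3 are special among full-rank pairs. The next result concerns an open set.

**Theorem 4.** For every even $d\ge4$, there is a nonempty open set of triples $(\rho,\sigma,e)$ with $\rho,\sigma>0$ and $e>0$ on which, almost everywhere, $\mathcal A_e(\rho,\sigma)$ has no closed form of order $D\le D_d$.

*Proof.* By Theorem 2, choose a standard pair at which $\mathcal A_0$ has no such closed form. Put $K=K_0(\rho,\sigma)$. Choose $\xi,\xi'>0$ with entries algebraically independent over $K$, and set
$$y(\epsilon)=\mathcal A_\epsilon(\rho+\epsilon^2\xi,\ \sigma+\epsilon^2\xi').$$

The optimal USD measurement has error $O(\epsilon^2)$ on the perturbed pair, so it is feasible for small $\epsilon>0$. Conversely, every limit of feasible measurements has zero error. Hence $y(\epsilon)\to\mathcal A_0(\rho,\sigma)$.

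The function $\mathcal A$ is semialgebraic over $\mathbb Q$. For small $\epsilon$, $y$ is therefore a convergent Puiseux series, algebraic over $K(\xi,\xi',\epsilon)$. Take a small $\epsilon_0$ that is transcendental over $K(\xi,\xi')$. By Lemma A.1(b),(c), $y(\epsilon_0)$ has no closed form of order $D$.

The corresponding triple is generic. Near it, $\mathcal A$ is analytic and satisfies a single irreducible polynomial equation. The Galois group of that equation is the same at all generic triples. Lemma A.1(a) now gives the claim. ∎

## V. Conclusions

For standard pairs of every rank $r\ge2$, the three known formulas for the maximum acceptance are, up to a null set, the only ones obtainable by spectral calculations on matrices of the size of the states. On an open set of pairs, even matrices of size $2^{o(d^2)}$ almost never suffice.

These results do not restrict numerical solution, approximate formulas, or exact formulas for special families of measure zero. We have not optimized the constant $60$ in (4). The exact degree and Galois group of each mixed type remain open.

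## Appendix A: Closed Forms, Specialization and Limits

Call a finite group $G$ *$D$-bounded* if there is a chain $G=G_0\ge\dots\ge G_m=1$ in which each step either has index at most $D$ or is normal with cyclic quotient. This property passes to subgroups and quotients.

If $N>D\ge4$, then $S_N$ is not $D$-bounded. Indeed, its alternating subgroup is simple, nonabelian, and has no proper subgroup of index below $N$.

**Lemma A.1.** Let $K_0\subseteq K\subset\mathbb C$ be countable.

(a) $K^{[D]}/K$ is normal. A finite Galois extension $E/K$ lies in it if and only if its group is $D$-bounded.

(b) If $\xi$ is algebraically independent over $K$, then $K(\xi)^{[D]}\cap\overline K=K^{[D]}$.

(c) Let $y(\epsilon)$ be a convergent Puiseux series, algebraic over $K(\epsilon)$, with finite limit $y(0)$. If $y(\epsilon_0)\in K(\epsilon_0)^{[D]}$ for some small $\epsilon_0$ transcendental over $K$, then $y(0)\in K^{[D]}$.

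*Proof.* (a) Normality follows from the definition. A chain of groups gives a tower of fixed fields, whose cyclic steps are radical because $K_0$ contains the roots of unity. Conversely, a tower $(F_i)$ containing $E$ gives the chain $\operatorname{Gal}(EF_i/F_i)$.

(b) A purely transcendental base extension does not change the Galois group.

(c) By (a), the splitting field of $y$ over $K(\epsilon)$ has a $D$-bounded group $G$. This field lies in the Puiseux field over $\overline K$. The action of $\operatorname{Gal}(\overline K/K)$ on coefficients defines a homomorphism to $G$ whose kernel fixes $y(0)$. The Galois group of $y(0)$ is thus a quotient of a subgroup of $G$. ∎

Call a family *free* if its parameters split as $(\theta',\theta'')$ so that its domain does not depend on $\theta'$, and $\theta'\mapsto d_x\Phi$ is always an affine surjection onto the cotangent space. The families $\mathsf F(a,b,c)$ are free, with $\theta'=A$.

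**Lemma A.2.**

(a) To prove $D$-solvability, it suffices to check generic parameters.

(b) For a free family, the variety $\mathcal V$ of pairs $(x,\theta)$ with $x$ critical is irreducible. Every point of $\mathcal V$ with generic $\theta$ is nondegenerate and lies in no proper subvariety defined over $K_0$. Any two such points are conjugate over $K_0$.

*Proof.* (a) Perturb $\theta$ to $\theta+\epsilon\xi$, with $\xi$ algebraically independent over $K_0(\theta)$. A nondegenerate critical point continues to a holomorphic algebraic function of $\epsilon$. Apply Lemma A.1(c) and then A.1(b).

(b) $\mathcal V$ is an affine bundle over the irreducible variety of admissible $(x,\theta'')$. Its dimension equals the number of parameters. By transcendence degree, a point with generic $\theta$ is thus a generic point of $\mathcal V$. Nondegeneracy follows from generic smoothness of the projection to $\theta$. ∎

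**Passing to a limit.** We repeatedly take a $D$-solvable family with parameters in $K(\epsilon)$. We change variables and rescale the critical equations so that they are holomorphic at $\epsilon=0$. A solution at $\epsilon=0$ with invertible Jacobian then continues to nondegenerate critical points for small $\epsilon\ne0$. By Lemma A.1(c), every finite limit of a $K(\epsilon)$-rational function of these points lies in $K^{[D]}$.

In particular, consider an expansion
$$\Phi_0(x)+\epsilon\Phi_1(x,y)+O(\epsilon^2).\tag{5}$$
Suppose that $x_0$ is a nondegenerate critical point of $\Phi_0$, and that $y_0$ is one of $\Phi_1(x_0,\cdot)$. After dividing the $y$-equations by $\epsilon$, the Jacobian at $(x_0,y_0)$ is block triangular and invertible.

## Appendix B: Proof of Lemma 2

**(a)** Replace $(J,A,B,L)$ by $(I-J,-A,-B,-I-L)$.

**(b)** It suffices to change one entry of the type by one. Let $J$ be a nondegenerate critical point for the smaller type. Put $j=0,1,2$ according as $a$, $b$ or $c$ is to be raised. Use the parameters
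$$(A\oplus t,\ B\oplus\kappa t,\ L\oplus1),$$
where $\kappa=0$ for $j=0,1$ and $\kappa=9$ for $j=2$. Then $J\oplus j$ is critical.

Conjugation by $I\oplus(-1)$ splits the Hessian into a block-diagonal part and an off-diagonal part. The first is nondegenerate for $t\ne0$. The second is affine in $t$, and its coefficient of $t$ is as follows.

- For $j=2$, it is $\Delta_{21}(L+J)^{-1}\Delta_{12}$.
- For $j=0,1$, it is $\Delta_{21}(J-jI)^{-1}\Delta_{12}$, by the Schur complement form of the rank condition. Here $\Delta_{12}$ and $\Delta_{21}$ range over the column and row spaces of $J-jI$, and the inverse is taken on its image.

Both forms are nondegenerate. Hence $J\oplus j$ is nondegenerate for some rational $t$, which proves the claim.

**(c)** Let $Z$ be critical for $\mathsf F(a+b,0,c)$ at generic parameters. Write $J=Z/\epsilon+P$, where $P$ is an idempotent of rank $b$ with $PZ=ZP=0$. For small $\epsilon\ne0$, the pairs $(Z,P)$ locally parametrize $\mathcal J(a,b,c)$. Since $P$ is the spectral projector of $J$ at $1$, both $P$ and $Z$ are rational in $J$.

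With parameters $(\epsilon A,B/\epsilon,L/\epsilon)$, the objective is
$$\Phi(Z+\epsilon P)=\Phi(Z)+\epsilon\operatorname{Tr}MP+O(\epsilon^2),$$
where $M=A-(L+Z)^{-1}B(L+Z)^{-1}$. At our critical point, $M$ acts on $\ker Z$, and by Lemma A.2(b) it has simple spectrum there. A spectral projector of rank $b$ is then a nondegenerate critical point of $\operatorname{Tr}MP$. Apply (5).

**(d)** Let $Z$ be critical for $\mathsf F(a-b,0,b)$ at generic parameters. Choose a local rational factorization $Z=uv$, with $u$ of size $a\times b$. The formula
$$J=\begin{pmatrix}u\\ g\end{pmatrix}\begin{pmatrix}v&(I-vu)g^{-1}\end{pmatrix},\qquad g\in GL_b,$$
gives local coordinates $(Z,g)$ on the idempotents of rank $b$. The upper left block of $J$ is $Z$. Use the parameters
$$\begin{pmatrix}A&\epsilon S\\ \epsilon S'&0\end{pmatrix},\qquad B\oplus0,\qquad L\oplus\epsilon^{-2}I.$$
The objective becomes
$$\Phi(Z)+\epsilon\operatorname{Tr}\bigl[vSg+S'u(I-vu)g^{-1}\bigr]+O(\epsilon^2).$$

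We can choose $S,S'$ so that $vS=S'u(I-vu)=I$ at our critical point. Then $g=I$ is a nondegenerate critical point of the first-order term. Such a point persists for nearby $S,S'$ with entries in $\mathbb Q(i)$. Apply (5). ∎

## Appendix C: Fixing the Off-Diagonal Blocks

Fix a partition of $c$ into $m$ blocks, and let $W=W_1\oplus\dots\oplus W_m$. Consider the family
$$\Psi(W)=\sum_{i=0}^m\bigl(\operatorname{Tr}B_iW_i+g_i\operatorname{Tr}W_i^2\bigr),\qquad W_0=S'(W-C)^{-1}S.\tag{6}$$
Here $W_0$ has size $a$, the $g_i$ are scalars, and $C$ has zero diagonal blocks. The parameters are $B_i,g_i,C,S,S'$.

**Lemma C.1.** If $\mathsf F(a,0,c)$ is $D$-solvable, then so is (6).

*Proof.* First consider the free family
$$\operatorname{Tr}B'Z+\operatorname{Tr}HZH'Z\tag{7}$$
on matrices of size $a+c$ and rank $c$. By Lemma A.2, we may assume that $H'$ is invertible and that $0$ is a semisimple eigenvalue of the critical point. Put
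$$J=\epsilon Z,\qquad L=H'^{-1},\qquad B=LHL,\qquad A=H+\epsilon B'.$$
Then $\Phi(J)$ equals a constant plus $\epsilon^2$ times (7), up to $O(\epsilon^3)$. Passing to the limit shows that (7) is $D$-solvable.

Now take generic parameters in (6), so that every $g_i\ne0$. Split $Z$ into blocks $1,\dots,m,0$. The blocks other than $Z_{00}$ are local coordinates, and the rank condition determines $Z_{00}$. Let $C_{ij}$, for $i\ne j$, denote the off-diagonal blocks of
$$\begin{pmatrix}-C&S\\ S'&0\end{pmatrix}.$$
Take $H=\bigoplus_i g_i\epsilon^iI$ and $H'=\bigoplus_i\epsilon^{-i}I$. For a suitable $B'$, (7) equals, up to a constant,
$$\sum_i\bigl(\operatorname{Tr}B_iZ_{ii}+g_i\operatorname{Tr}Z_{ii}^2\bigr)+\sum_{i<j}w_{ij}\operatorname{Tr}(Z_{ij}-C_{ij})(Z_{ji}-C_{ji}),$$
where $w_{ij}=g_i\epsilon^{i-j}+g_j\epsilon^{j-i}$.

Divide each off-diagonal critical equation by its $w_{ij}$. Since $1/w_{ij}=O(\epsilon)$, the limiting equations say that $Z_{ij}=C_{ij}$ and that the diagonal blocks are critical for (6). The Jacobian is block triangular, and it is invertible at each nondegenerate critical point of (6). Pass to the limit. ∎

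## Appendix D: Proof of Lemma 3(a)–(c)

We use the uniform position theorem [17], [18, Ch. III]: *the generic hyperplane section of an irreducible projective curve of degree $N$ in characteristic zero has Galois group $S_N$.* Such a section is transversal and avoids any prescribed finite set. In each case, we obtain its points from nondegenerate critical points. Lemma A.1(a) then gives $D\ge N$.

**(a)** Put $n=m+1$. Let $S$ be the cyclic shift, and let $P=\operatorname{diag}(p_1,\dots,p_n)$ with $p_i=i+1$. Take $L=S^{-1}$. For $Z$ of rank one, up to a constant,
$$\Phi(Z)=\operatorname{Tr}AZ-\frac{\operatorname{Tr}SBSZ}{x},\qquad x=1+\operatorname{Tr}SZ.$$
Choose $A=I+\alpha S$ and $SBS=P+\beta S$, with $\alpha,\beta$ generic. Enforce the definition of $x$ with a multiplier $y/x$. The Lagrangian is
$$\frac1x\operatorname{Tr}(xI-P-yS)Z+h(x,y),\qquad h=y\Bigl(1-\frac1x\Bigr)+\alpha x+\frac\beta x.$$

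The determinant of $xI-P-yS$ defines the smooth irreducible curve $y^n=\prod_i(x-p_i)$. Near a point of this curve, holomorphic changes of bases bring $(xI-P-yS)/x$ to $t\oplus I$, where $t$ is a local equation of the curve. Write $Z=z(1,u)^T(1,v)$ in these bases. The Lagrangian becomes
$$z(t+u\cdot v)+h.$$
At a simple critical point of $h$ on the curve with $x\ne1$, the multiplier $z$ is nonzero, because $\partial_yh\ne0$. Such a point therefore gives a nondegenerate critical point of $\Phi$.

On the curve, the critical equation is $g+\alpha-\beta x^{-2}=0$, where
$$g=y\,s(x),\qquad s(x)=\frac1{x^2}+\frac1n\Bigl(1-\frac1x\Bigr)\sum_i\frac1{x-p_i}.$$
The rational function $g^n$ of $x$ has a pole at $p_1$ but not at $-p_1$. Hence $x^{-2}$ and $g$ generate $x$, and then $y$. The map to the plane curve $(x^{-2},g)$ is thus birational.

The left side of the critical equation has $n$ double poles over $x=0$, a pole of order $n-1$ over each $p_i$, and no others. The degree is therefore $n(n+1)$. Finally, $x^{-2}$ and $g=\beta x^{-2}-\alpha$ are rational in $Z,\alpha,\beta$.

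**(b)** Write $J=uv/(vu)$ for a column $u$ and a row $v$. Up to a constant,
$$\Phi=\frac{vAu}{vu}-\frac{vL^{-1}BL^{-1}u}{v(I+L^{-1})u}.$$
By a linear change of $u$ and Lemma A.2(a), the family of all sums of two ratios of bilinear forms on $\mathbb P^m\times\mathbb P^m$ is $D$-solvable. In an affine chart, this family contains
$$\sum_{j=1}^m(u_j+v_j-j\,u_jv_j)+\alpha x+\frac\beta x,\qquad x=1+\sum_ju_jv_j.$$

Put $\lambda=\alpha-\beta x^{-2}$. The critical equations give $u_j=v_j=1/(j-\lambda)$, so that $x=1+\sum_j(\lambda-j)^{-2}$. What remains is a generic line section of the plane curve $\lambda\mapsto(\lambda,x^{-2})$. This parametrization is birational, and the curve has degree $4m+1$. Transversality gives nondegeneracy.

**(c)** Apply Lemma C.1 with scalar blocks and $C=0$. The family (6) contains
$$\alpha w+\tfrac12w^2+\sum_{j=1}^m\gamma_j\bigl(jz_j+\tfrac12z_j^2\bigr),\qquad w=\sum_j\frac{\gamma_j}{z_j}.$$
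Its critical equations are
$$z_j^3+jz_j^2=\lambda\quad(1\le j\le m),\qquad \lambda=\alpha+\sum_j\frac{\gamma_j}{z_j}.$$

The first $m$ equations define a cover of the $\lambda$-line of degree $3^m$. A loop around $4j^3/27$ acts as a transposition on the $j$th factor only. Its conjugate by a loop around $0$ is a different transposition of that factor. The monodromy is therefore $S_3^m$, and the curve is irreducible.

For generic $\alpha,\gamma_j$, the last equation is a generic hyperplane section in the coordinates $(\lambda,1/z_1,\dots,1/z_m)$. Its degree is at least $3^m$. ∎

## Appendix E: Proof of Lemma 3(d)

Let $\Gamma_1,\dots,\Gamma_4$ be bilinear forms on $\mathbb C^{3k}$. We seek $k$-dimensional subspaces $F,E$ such that
$$\Gamma_s|_{F\times E}=0,\qquad s=1,\dots,4.\tag{8}$$
This is a problem on subrepresentations of a quiver representation. Counting them by Schubert calculus is due to Crawley-Boevey [19].

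**Lemma E.1.** For generic forms, (8) has $N_k>2^{k^2/2}$ solutions, all simple.

*Proof.* The solutions are the zeros of a generic section of a globally generated bundle of rank $4k^2$ on $\operatorname{Gr}(k,3k)^2$. This variety also has dimension $4k^2$. So the zeros are simple, and their number is the top Chern number. That number is the coefficient of $\prod_i(x_iy_i)^{2k}$ when $\prod_{i,j\le k}(x_i+y_j)^4$ is expanded in products of Schur polynomials.

On the unit circle, $(x+y)^2/(xy)=|x+y|^2$. Write
$$\prod_{i,j\le k}(x_i+y_j)^2=\sum_{\lambda,\nu}m_{\lambda\nu}\,s_\lambda(x)s_\nu(y),$$
where $\lambda,\nu$ lie in the $k\times2k$ rectangle. Character orthogonality on $U(k)^2$ gives $N_k=\sum m_{\lambda\nu}^2$. Evaluating at $x=y=1^k$ and applying Cauchy–Schwarz gives
$$16^k{}^{^{\!k}}=16^{k^2}\le N_k\Bigl(\sum_\lambda s_\lambda(1^k)^2\Bigr)^2.$$

The branching rule for a rectangle and Weyl's dimension formula give
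$$\sum_\lambda s_\lambda(1^k)^2=s_{((2k)^k)}(1^{2k})=\prod_{i,j=1}^k\Bigl(1+\frac{2k}{i+j-1}\Bigr).$$
By convexity and the midpoint rule, the logarithm of this product is at most
$$k^2\int_0^1\!\!\int_0^1\ln\Bigl(1+\frac2{s+t}\Bigr)ds\,dt=k^2(16\ln2-9\ln3).$$
Thus $N_k\ge(3^{18}/2^{28})^{k^2}$, and $3^{18}/2^{28}>1.44>\sqrt2$. ∎

**Lemma E.2.** The Galois group of (8) for generic forms is $S_{N_k}$.

*Proof.* The variety of triples $(F,E,\Gamma)$ satisfying (8) is a vector bundle over $\operatorname{Gr}(k,3k)^2$, so it is smooth and irreducible. Its projection $\pi$ to the space of forms is proper. We determine how $\pi$ ramifies.

In bases adapted to a solution, the local equations are
$$P_sx+yP_s'+yR_sx=0.$$
Here $x$ is $2k\times k$, $y$ is $k\times2k$, and $P_s,P_s',R_s$ are arbitrary blocks of $\Gamma_s$. Ramification means that the square linear map
$$T(x,y)=(P_sx+yP_s')_{s=1}^4$$
is singular. Its determinant is a nonconstant polynomial in $(P,P')$, by homogeneity and Lemma E.1. For $0\le i,j\le k$, put
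$$\delta(i,j)=(i-j)^2+i(k-j)+j(k-i).$$
This is positive except at $(0,0)$ and $(k,k)$.

*The kernel.* Nonzero pairs $(x,y)$ of ranks $(i,j)$, taken up to scale, form an irreducible variety of dimension $i(3k-i)+j(3k-j)-1$. Each pair imposes $4(ki+kj-ij)$ independent linear conditions on $(P,P')$. The resulting incidence variety has dimension
$$\dim\{(P,P')\}-1-\delta(i,j).\tag{9}$$
Only $(i,j)=(k,k)$ can dominate a hypersurface. Hence the ramification locus is irreducible. At its general point, $\ker T$ is a line spanned by a pair of full-rank matrices.

*The cokernel.* A cokernel vector is a nonzero tuple of $k\times k$ matrices $\xi_s$ with $\sum_s\xi_sP_s=0$ and $\sum_sP_s'\xi_s=0$. Let $i$ and $j$ be the dimensions of its joint column space and joint row space. Up to scale, such tuples have dimension at most $i(k-i)+j(k-j)+4ij-1$. Each imposes $2k(i+j)$ independent conditions. This incidence variety also has dimension at most (9). Thus $i=j=k$ at a general ramification point.

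*The local monodromy.* At such a point, $x\xi_sy\ne0$ for some $s$. Hence $\sum_s\operatorname{Tr}\xi_syR_sx\ne0$ for general $R$. The solution has multiplicity two, and $\pi$ is a simple fold there. The branch locus is therefore an irreducible hypersurface. Its conormal line is spanned by
$$\dot\Gamma\longmapsto\sum_s\operatorname{Tr}\xi_s\,\dot\Gamma_s|_{F\times E}.$$
Since $i=j=k$, this functional determines $F$ and $E$. So exactly one ramification point lies over a general branch point, and the local monodromy is a transposition.

The base is an affine space, so these loops generate the monodromy group. The group is transitive by irreducibility. A transitive group generated by transpositions is the full symmetric group. Finally, the monodromy group equals the Galois group [17]. ∎

*Proof of Lemma 3(d).* In (6), take twenty blocks of size $k$, with $S=S'=I$ and $B_0=Q$. Set all other $B_i$ and all $g_i$ to zero. In terms of $Y=W^{-1}$, the objective is
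$$\Psi(Y)=\operatorname{Tr}QY(I-CY)^{-1}.\tag{10}$$
Its gradient is the block-diagonal part of $(I-CY)^{-1}Q(I-YC)^{-1}$, so this family is free. At generic parameters, its critical points have $Y$ invertible. By Lemmas A.2 and C.1, (10) is $D$-solvable, including at critical points with singular $Y$.

In an affine chart, (8) reads $G_s(x_1,x_2,y_1,y_2)=0$, where the unknowns are $k\times k$ matrices and
$$G_s=\Gamma_s^{00}+\sum_j\Gamma_s^{0j}x_j+\sum_iy_i\Gamma_s^{i0}+\sum_{i,j}y_i\Gamma_s^{ij}x_j.$$
Name the twenty blocks of $Y$ as $\lambda_s$, $y_i$, $x_{js}$ and $\nu_{jt}$, with $1\le s\le4$, $1\le t\le3$ and $i,j\in\{1,2\}$. Let the only nonzero blocks of $C$ and $Q$ be
$$\begin{aligned}
&C(\lambda_s,y_i)=I,&&C(y_i,x_{js})=\Gamma_s^{ij},&&C(\lambda_s,x_{js})=\Gamma_s^{0j},\\
&C(\nu_{jt},x_{jt})=I,&&C(\nu_{jt},x_{j4})=-I,\\
&Q(\lambda_s,\lambda_s)=\Gamma_s^{00},&&Q(y_i,\lambda_s)=\Gamma_s^{i0},&&Q(x_{js},\lambda_s)=I,\\
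&Q(x_{jt},\nu_{jt})=I,&&Q(x_{j4},\nu_{jt})=I.
\end{aligned}$$
Then $(CY)^3=0$, and expanding (10) gives
$$\Psi=\sum_s\operatorname{Tr}\lambda_sG_s(x_{1s},x_{2s},y_1,y_2)+\sum_{j,t}\operatorname{Tr}\nu_{jt}(x_{jt}-x_{j4}).$$

Take a solution of (8) for generic $\Gamma$, which lies in our chart. Set $x_{js}=x_j$ and $\lambda_s=\nu_{jt}=0$. This is a critical point with Hessian
$$\begin{pmatrix}0&T'\\ T'^T&0\end{pmatrix},$$
where $T'$ is the Jacobian of the ten matrix equations multiplying $\lambda_s$ and $\nu_{jt}$. It is invertible because the solution is simple.

Hence every solution of (8) has coordinates in $K_0(\Gamma)^{[D]}$. By Lemmas A.1(a), E.1 and E.2, $D\ge N_k>2^{k^2/2}$. ∎

## References

[1] I. D. Ivanovic, "How to differentiate between non-orthogonal states," *Phys. Lett. A*, vol. 123, p. 257, 1987.

[2] G. Jaeger and A. Shimony, "Optimal distinction between two non-orthogonal quantum states," *Phys. Lett. A*, vol. 197, p. 83, 1995.

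[3] T. Rudolph, R. W. Spekkens, and P. S. Turner, "Unambiguous discrimination of mixed states," *Phys. Rev. A*, vol. 68, 010301, 2003.

[4] P. Raynal, N. Lütkenhaus, and S. J. van Enk, "Reduction theorems for optimal unambiguous state discrimination of density matrices," *Phys. Rev. A*, vol. 68, 022308, 2003.

[5] U. Herzog and J. A. Bergou, "Optimum unambiguous discrimination of two mixed quantum states," *Phys. Rev. A*, vol. 71, 050301, 2005.

[6] P. Raynal and N. Lütkenhaus, "Optimal unambiguous state discrimination of two density matrices: Lower bound and class of exact solutions," *Phys. Rev. A*, vol. 72, 022342, 2005.

[7] J. A. Bergou, E. Feldman, and M. Hillery, "Optimal unambiguous discrimination of two subspaces as a case in mixed-state discrimination," *Phys. Rev. A*, vol. 73, 032107, 2006.

[8] M. Kleinmann, H. Kampermann, and D. Bruß, "Structural approach to unambiguous discrimination of two mixed quantum states," *J. Math. Phys.*, vol. 51, 032201, 2010.

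[9] J. Fiurášek and M. Ježek, "Optimal discrimination of mixed quantum states involving inconclusive results," *Phys. Rev. A*, vol. 67, 012321, 2003.

[10] K. Ji and B. Regula, "Beyond Hoeffding and Chernoff: Trading conclusiveness for advantages in quantum hypothesis testing," arXiv:2510.07601.

[11] B. Regula, L. Lami, and M. M. Wilde, "Postselected quantum hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 70, no. 5, 2024.

[12] S. K. Gupta and A. K. Gupta, "Error-minimizing measurements in postselected one-shot symmetric quantum state discrimination and acceptance as a performance metric," arXiv:2409.13379.

[13] U. Herzog, "Discrimination of two mixed quantum states with maximum confidence and minimum probability of inconclusive results," *Phys. Rev. A*, vol. 79, 032323, 2009.

[14] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, p. 177, 1988.

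[15] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, "The Galois complexity of graph drawing," *J. Graph Algorithms Appl.*, vol. 19, p. 619, 2015.

[16] J. Nie, K. Ranestad, and B. Sturmfels, "The algebraic degree of semidefinite programming," *Math. Program.*, vol. 122, p. 379, 2010.

[17] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, p. 685, 1979.

[18] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, vol. I. Springer, 1985.

[19] W. Crawley-Boevey, "Subrepresentations of general representations of quivers," *Bull. London Math. Soc.*, vol. 28, p. 363, 1996.
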